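# Higher-Order Discrepancies and the Minimax Rate of Active Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the value of labeled source data to an active learner depends on the similarity of the two domains. The classical $\mathcal H\Delta\mathcal H$ distance compares the domains on regions where two hypotheses disagree. We show that a learner with $n$ label queries and VC dimension $d$ should compare them on regions where *committees* of up to $n/d$ hypotheses disagree. We give an algorithm for every VC class and every pair of domains, noisy or not, that needs no similarity parameter. Its bound divides both the order-$\ell$ distance and the source error by $\ell$. We prove a matching minimax lower bound, up to logarithmic factors, for every concave profile of such distances.

For noise-free domains at total variation distance $\Delta$, with ample source data, the optimal error is about $\Delta\cdot d/n$, the product of the source-only and target-only rates. Only $\min\{\Delta,d/n\}$ is possible if the target labels are passive, if $\Delta$ bounds only the $\mathcal H\Delta\mathcal H$ distance, or if only $O(d)$ bits about the source are kept.

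## 1 Introduction

Transfer learning and active learning both reduce the need for labels, and each has a known weakness. A classifier trained on a source domain has a bias that more source data cannot remove. An active learner starting from nothing must search blindly for small regions where its current classifier is wrong. This *cold start* costs an error of order $d/n$ in the worst case, which is no better than random sampling.

Hierarchical Active Transfer Learning (HATL) [16] was built on the idea that each method can repair the other. Its guarantee does not establish this, because the term measuring the distance between the domains does not shrink as queries are made. Its authors also found that this distance can rank sources incorrectly. This leaves two questions. How much better is the combination than its better half? Which notion of domain similarity decides the answer?

We answer both in the minimax sense. Let $\Delta_\ell$ be the largest amount by which the target outweighs the source on the disagreement region of $\ell+1$ hypotheses. In the noise-free case, a special case of our result is

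$$\text{target error}\;\le\;\widetilde O\Big(\min_{1\le \ell\le n/d}\frac{\Delta_\ell}{\ell}+\frac dm\Big),$$

where $m$ is the source sample size. The choice $\ell=1$ is the classical domain adaptation bound. The choice $\ell=n/d$ is never worse than the worst-case rate of active learning alone, and it improves that rate by the factor $\Delta_\ell$. The general theorem allows arbitrary noise, misspecification and conflicting labels.

Section 2 covers earlier work. Section 3 defines the similarity measures and the algorithm, and Section 4 proves the upper bound. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

[1] bounds target error by source error, the $\mathcal H\Delta\mathcal H$ distance and a joint risk. The active transfer methods of [18, 17, 16] build on this theory, the last by way of hierarchical sampling [6]. [7, 9] select queries by minimizing discrepancy-based objectives, and [22] localizes the distance to hypotheses that are accurate on the source. The discrepancies in these analyses compare hypotheses two at a time. Section 5 shows that no fixed order captures the gain from querying.

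[12] finds minimax rates for transfer with passive target labels, and these equal the better of the source-only and target-only rates. [13] characterizes further situations in which passive data from both domains do better. Query savings under shift are known for nearest neighbors with smooth labels [2], and for logged data with known propensities in terms of disagreement coefficients [21].

[11] gives the optimal worst-case rate of agnostic active learning without a source. Up to logarithms it is $\beta\sqrt{d/n}+d/n$, where $\beta$ is the best error in the class. That work and [14] isolate a union of disagreement regions of mass $O(\beta)$ and learn on it separately. Our target stage (Lemma 4.4) uses their idea to rederive this rate. Our subject is what a source does to the second term.

The closest algorithmic precedent is Rejectron [8]. It greedily collects hypotheses that agree on the source and disagree on the target, and abstains where they disagree. For noise-free labels, querying its abstention region would already give a product bound under total variation. With noise, its guarantee has a floor that depends on the joint risk. We remove that floor, and we use a halving argument to keep the source sample near-optimal. Querying where a committee disagrees goes back to [19].

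## 3 The Proposed Framework

**3.1 Notation:** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. We make the usual measurability assumptions. The source $P$ and target $Q$ are arbitrary distributions on $\mathcal X\times\{0,1\}$, with error rates $\varepsilon_{\rm S}$ and $\varepsilon_{\rm T}$. For $A\subseteq\mathcal X$, $P(A)$ and $Q(A)$ denote marginal masses. Put $\beta_{\rm S}=\inf_{h\in\mathcal H}\varepsilon_{\rm S}(h)$.

The learner receives $m$ independent draws from $P$ and knows the target marginal. It makes at most $n$ queries. Each query names a point $x$ in the support of that marginal and returns an independent label from $Q(\cdot\mid x)$. The output may be any classifier. We write $M=m+n$, and $C,C_0,c$ denote positive universal constants.

**3.2 A Brief Review of HATL:** HATL builds a cluster tree over finite source and target pools. It imputes labels by choosing a pruning of the tree and giving each cluster one label. Its bound [16, Theorem 4.1] contains a fixed multiple of

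$$\tfrac12 d_{\mathcal H\Delta\mathcal H}+\min_h\big(\varepsilon_{\rm S}(h)+\varepsilon_{\rm T}(h)\big).$$

This setting is an instance of ours. Take $P$ and $Q$ uniform on the two labeled pools, so that $\varepsilon_{\rm T}$ is the target label imputation error. Let $\mathcal H$ consist of the labeled prunings with at most $j$ clusters. There are at most $8^j$ of these, so we may take $d=3j$.

**3.3 Domain Similarity of Higher Order:** A *committee* is a nonempty finite set $G\subseteq\mathcal H$. Let $\mathrm{DIS}(G)$ be the set on which its members are not unanimous. Let $\varepsilon_{\rm S}(G)$ be the source probability that at least one member errs.

**Definition 3.1 (profile).** *For $\ell\ge1$ and $t\ge0$, with $\sup\emptyset=0$, define*

$$\psi_\ell(t)=\sup\{Q(\mathrm{DIS}(G)):\ |G|\le\ell+1,\ \varepsilon_{\rm S}(G)\le t\},$$

$$\Delta_\ell=\sup_{|G|\le\ell+1}\big[Q(\mathrm{DIS}(G))-P(\mathrm{DIS}(G))\big].$$

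Neither quantity involves target labels. Since $P(\mathrm{DIS}(G))\le\varepsilon_{\rm S}(G)$,

$$\psi_\ell(t)\le\min\{1,\ t+\Delta_\ell\}.\tag{1}$$

The number $\Delta_1$ is the one-sided version of $\frac12d_{\mathcal H\Delta\mathcal H}$. Every $\Delta_\ell$ is at most the total variation distance between the marginals. For prunings with $j$ clusters, $\psi_\ell(t)$ is at most the largest target mass of a union of $(\ell+1)j$ clusters whose source mass is at most $t$.

The next quantity replaces the joint risk. A committee *overrules* $h$ on

$$V(h,G)=\{x:\ g(x)\ne h(x)\text{ for all }g\in G\}.$$

The target *favors* $h$ on $V$ if $Q(x\in V,\,y=h(x))>Q(x\in V,\,y\ne h(x))$.

**Definition 3.2 (conflict).** *For $K\ge1$, let $\lambda_{K,\ell}(h)$ be the supremum of*

$$\big[P(x\in V,\,y\ne h(x))-K\,P(x\in V,\,y=h(x))\big]_+$$

*over all $V=V(h,G)$ with $|G|\le\ell+1$ on which the target favors $h$.*

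Conflict arises only where the source votes against $h$ by more than $K$ to one while the target votes for it. It is nonincreasing in $K$, and

$$\lambda_{K,\ell}(h)\le\mathbb E_{x\sim P}\big[P(y\ne h(x)\mid x)-K\,P(y=h(x)\mid x)\big]_+\le\varepsilon_{\rm S}(h).\tag{2}$$

It therefore vanishes if the source always gives the label $h(x)$ probability at least $1/(K+1)$. It also vanishes for every $h$ when $\kappa^{-1}\le dQ/dP\le\kappa$ and $K\ge\kappa^2$. The joint risk can be large in both cases.

**3.4 Committee Active Transfer Learning:** The algorithm, CATL, uses the source to build a committee and then queries where that committee disagrees.

Fix a base hypothesis $h_0$ and a labeled distribution $\pi$. Split the mass of a set according to whether $h_0$ is wrong or right:

$$\nu(A)=\pi(x\in A,\,y\ne h_0(x)),\qquad \xi(A)=\pi(x\in A,\,y=h_0(x)).$$

The parameters are $K\ge1$, an integer $k\ge0$, and $\tau,\alpha>0$. Let

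$$\Phi(A)=\tau\min\{k,\lfloor Q(A)/\alpha\rfloor\}$$

be a capped reward for covering target mass. For a finite list $F$ of hypotheses, put $U(F)=\bigcup_{g\in F}\{g\ne h_0\}$. Given a set $W$ that is already covered, define

$$\mathrm{gain}(F\mid W)=K\nu(U(F)\setminus W)+\Phi(W\cup U(F))-\Phi(W),$$

$$\mathrm{cost}(F\mid W)=\xi(U(F)\setminus W)+\tau|F|.$$

A hat indicates that $\nu$ and $\xi$ are replaced by empirical frequencies on the current batch.

**Algorithm 1** Committee$(S;K,k,\tau,\alpha)$

1. Let $h_0$ minimize empirical error over $\mathcal H$ on the first half of the sample $S$.
2. Set $J=\lceil\log_2M\rceil+4$, $\gamma=1/(5J)$, $q=1+\gamma$ and $W_0=\emptyset$. Cut the second half of $S$ into $J$ equal batches, discarding leftovers.
3. For $r=1,\dots,J$, use batch $r$ and $a_r=q^{5(J-r)+3}$ as follows.
   - Choose a list $F_r$, possibly empty, maximizing $a_r\,\widehat{\mathrm{gain}}(F\mid W_{r-1})-\widehat{\mathrm{cost}}(F\mid W_{r-1})$.
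   - Set $W_r=W_{r-1}\cup U(F_r)$.
4. Output $h_0$, the committee $G=\{h_0\}\cup F_1\cup\dots\cup F_J$, and $W=W_J=\mathrm{DIS}(G)$.

The maximum exists because long lists have negative value and the remaining lists take finitely many values.

Set $D_0=C_0(d+\ln(1/\delta))\ln^4M$, with $C_0$ sufficiently large. The *grid* consists of all tuples $(K,k,\tau,\alpha)$ of powers of two in $[1/M,M^2]$ with $K,k\ge1$. Let $Z=O(\ln^4M)$ be its size plus one, and let $N=\lfloor n/(3Z)\rfloor$.

**Algorithm 2** CATL

1. For each tuple in the grid:
   - Run Algorithm 1 on the source sample, obtaining $h_0$ and $W$.
   - Query $N$ points drawn from $Q(\cdot\mid W)$. Run Algorithm 1 on them with parameters $(1,0,D_0/N,1)$, obtaining a base hypothesis $h_1$ and a region $W'$.
   - Query $N$ points drawn from $Q(\cdot\mid W\cap W')$. Let $h_2$ minimize empirical error on them.
   - Form the candidate equal to $h_0$ off $W$, to $h_1$ on $W\setminus W'$, and to $h_2$ on $W\cap W'$.
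2. Add $h_0$ itself as a candidate.
3. Output the winner $\hat f$ of a balanced knockout tournament. A match between $f$ and $f'$ queries $N$ points from $Q(\cdot\mid f\ne f')$, and the classifier with fewer errors advances.

Steps that condition on a null set are skipped, and ties are broken arbitrarily. At most $3ZN\le n$ queries are made.

## 4 Theoretical Analysis

The main result holds with no assumption relating the two domains.

**Theorem 4.1.** *Let $0<\delta\le1/2$ and $D=C(d+\ln(1/\delta))\ln^8M$, and suppose $m,n\ge D$. With probability at least $1-\delta$, for all $h\in\mathcal H$, all $K\ge1$ and all integers $1\le\ell\le n/D$, CATL satisfies*

$$\varepsilon_{\rm T}(\hat f)\le\varepsilon_{\rm T}(h)+\varepsilon_{\rm T}(h)\sqrt{\frac Dn}+\frac{300}{\ell}\,\psi_\ell(56\,t)+\frac{12}{M},$$

*where $t=K\beta_{\rm S}+\ell\,\lambda_{K,\ell}(h)+\ell KD/m$.*

The square-root term is the price of target noise. The profile term is what remains of the cold start. By (1), the excess error is

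$$O\Big(\varepsilon_{\rm T}(h)\sqrt{\frac Dn}+\frac{\Delta_\ell+K\beta_{\rm S}}{\ell}+\lambda_{K,\ell}(h)+\frac{KD}{m}\Big).\tag{3}$$

**4.1 Proof of Theorem 4.1:** We use the relative deviation inequalities of Vapnik and Chervonenkis.

**Lemma 4.1** ([4, Theorem 5.1]). *Suppose a family of events induces at most $\Pi$ subsets on any $2s$ points. Let $\hat\pi$ be the empirical measure of $s$ independent draws from $\pi$, and put $v=\ln(8\Pi/\delta')/s$. With probability at least $1-\delta'$, every event $A$ in the family satisfies*

$$\pi(A)-\hat\pi(A)\le2\sqrt{v\,\pi(A)},\qquad \hat\pi(A)-\pi(A)\le2\sqrt{v\,\hat\pi(A)}.$$

For $0<\gamma\le1$, the inequality $2\sqrt{vp}\le\gamma p/2+2v/\gamma$ then gives

$$\pi(A)\le(1+\gamma)\hat\pi(A)+4v/\gamma,\qquad \hat\pi(A)\le(1+\gamma)\pi(A)+4v/\gamma.\tag{4}$$

The next lemma is the main step. A direct union bound over committees of size $\ell$ would multiply the required sample size by $\ell$. We avoid this by showing that the lists $F_r$ halve in length. The last batch then has to certify only single hypotheses.

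**Lemma 4.2.** *Run Algorithm 1 on $u$ independent draws from $\pi$, where $D_0\le u\le M$, $k\le M$ and $\tau\ge KD_0/u$. With probability at least $1-\delta/4$:*

1. $\varepsilon_\pi(h_0)\le2\inf_{h\in\mathcal H}\varepsilon_\pi(h)+D_0/u$.
2. $\xi(W)+\tau(|G|-1)\le3\big(K\varepsilon_\pi(h_0)+k\tau\big)$.
3. *For every $h\in\mathcal H$, the set $V=V(h,G)=\{h\ne h_0\}\setminus W$ satisfies*
$$K\nu(V)+\Phi(W\cup V)-\Phi(W)\le\xi(V)+\tau.$$

*Proof.* Part 1 holds with probability at least $1-\delta/8$, by Sauer's lemma and (4) with $1/3$ in place of $\gamma$.

Each batch has size $s\ge u/(4J)$. Condition on everything before round $r$. Consider the events

$$\{x\in U(F')\setminus(W_{r-1}\cup U(F))\}\cap\{y\ne h_0(x)\},\qquad |F|+|F'|=j,$$

together with their counterparts for $y=h_0(x)$. They induce at most $2(j+1)(2s+1)^{dj}$ subsets on $2s$ points. Apply (4) with $\delta'=2^{-j}\delta/(8J)$, for every $j\ge1$ and every $r$. Except with probability $\delta/8$, all these inequalities hold with additive term at most $j\eta$, where

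$$\eta=\frac{4\big(d\ln(2s+1)+\ln(512J/\delta)\big)}{\gamma s}.$$

For large $C_0$, the assumption on $\tau$ implies

$$2eK\eta\le\gamma\tau/4.\tag{5}$$

Let $g$ and $c$ be the gain and cost of $F'$ given $W_{r-1}\cup U(F)$. Their non-empirical parts are nonnegative, so

$$g\le q\hat g+Kj\eta,\qquad \hat g\le qg+Kj\eta,\qquad c\le q\hat c+j\eta,\qquad \hat c\le qc+j\eta.\tag{6}$$

Note also that $a_r\ge q^3$ and $q^2a_r\le q^{5J}\le e$.

Write $g_r,c_r$ for the true gain and cost of $F_r$ given $W_{r-1}$. The list $F_r$ is at least as good as the empty list, so $\hat c_r\le a_r\hat g_r$. By (6),

$$c_r\le q^2a_r\big(g_r+2K\eta|F_r|\big).\tag{7}$$

It is also at least as good as its concatenation with any $F'$. Gain and cost add under concatenation, so $a_r\widehat{\mathrm{gain}}(F'\mid W_r)\le\widehat{\mathrm{cost}}(F'\mid W_r)$. By (6),

$$\mathrm{gain}(F'\mid W_r)\le\frac{q^2}{a_r}\,\mathrm{cost}(F'\mid W_r)+2K\eta\big(|F_r|+|F'|\big).\tag{8}$$

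From (5), (7) and $c_r\ge\tau|F_r|$ we get $c_r\le eg_r+c_r/20$. Hence $c_r\le3g_r$, and summing over $r$ proves part 2. It also follows that $|F_1|\le3(K/\tau+k)\le6M$.

Now substitute (8), with $F'=F_{r+1}$, into (7) for round $r+1$. Since $a_{r+1}=q^{-5}a_r$,

$$c_{r+1}\le q^{-1}c_{r+1}+2q^2a_{r+1}K\eta\big(|F_r|+2|F_{r+1}|\big).$$

Multiply by $q$, and use $q^3a_{r+1}\le e$ and (5):

$$\gamma\tau|F_{r+1}|\le\gamma c_{r+1}\le\frac{\gamma\tau}{4}\big(|F_r|+2|F_{r+1}|\big).$$

Thus $|F_{r+1}|\le|F_r|/2$. Because $2^{J-1}>6M$, the list $F_J$ is empty.

Finally, apply (8) with $r=J$ and $F'=(h)$. Here $a_J=q^3$ and $c\ge\tau$, so

$$g\le c/q+2K\eta\le c/q+\gamma c/q=c.$$

This is part 3. $\square$

The next lemma shows that the source committee has a small disagreement region, outside of which its vote can be trusted. Write $\varepsilon_{\rm T}(f;A)=Q(x\in A,\,y\ne f(x))$.

**Lemma 4.3.** *Fix $h\in\mathcal H$, $1\le K\le m$ and $48\le\ell\le n$. Define $t$ as in Theorem 4.1, and let $\psi$ be any number in $[\psi_\ell(56t),1]$. There is a grid tuple for which, with probability at least $1-\delta/4$, the source committee satisfies*

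$$|G|\le\ell+1,\qquad Q(W)\le\psi,\qquad \varepsilon_{\rm T}(h_0;W^c)\le\varepsilon_{\rm T}(h;W^c)+\frac{144\psi}{\ell}+\frac6M.$$

*Proof.* Write $\lambda=\lambda_{K,\ell}(h)$. Let $k$ be the largest power of two not exceeding $\ell/6$, so that $k\ge8$ and $k>\ell/12$. Obtain $K'$, $\tau$ and $\alpha$ by rounding the following numbers up to powers of two:

$$K,\qquad \frac{2K'\beta_{\rm S}}k+\lambda+\frac{K'D_0}m,\qquad \frac{2\psi}k+\frac1M.$$

The tuple $(K',k,\tau,\alpha)$ lies in the grid, and Lemma 4.2 applies with $\pi=P$.

Part 1 gives $K'\varepsilon_{\rm S}(h_0)\le k\tau$. Part 2 then gives $|G|-1\le6k\le\ell$ and

$$\varepsilon_{\rm S}(G)=\varepsilon_{\rm S}(h_0)+\xi(W)\le7k\tau\le56t.$$

By Definition 3.1, $Q(W)\le\psi$. In particular, $Q(W)/\alpha\le k/2\le k-3$.

Outside $W$, the hypotheses $h$ and $h_0$ differ exactly on $V=V(h,G)$. If the target does not favor $h$ on $V$, the last claim is immediate.

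If it does, Definition 3.2 gives $\xi(V)-K'\nu(V)\le\lambda\le\tau$. Part 3 yields $\Phi(W\cup V)-\Phi(W)\le2\tau$. The cap in $\Phi$ is at least three steps away, so

$$Q(V)<3\alpha\le144\psi/\ell+6/M.\qquad\square$$

Put $\sigma=\sqrt{D_0/N}$. For $C$ large enough, $\sigma\le\frac1{17}\sqrt{D/n}\le\frac1{17}$.

**Lemma 4.4.** *Fix $h\in\mathcal H$ and a grid tuple, and condition on the source sample. With probability at least $1-\delta/2$, the corresponding candidate $f$ satisfies*

$$\varepsilon_{\rm T}(f;W)\le(1+8\sigma)\,\varepsilon_{\rm T}(h;W)+5\sigma^2Q(W).$$

*Proof.* We may assume $Q(W)>0$. Apply Lemma 4.2 to $\pi=Q(\cdot\mid W)$ with $K=1$, $\Phi=0$ and $\tau=\sigma^2$. Parts 1 and 2 give

$$\pi(W')=\nu(W')+\xi(W')\le4\varepsilon_\pi(h_1)\le8\varepsilon_\pi(h)+4\sigma^2.$$

By part 3, the $\pi$-error of $h_1$ outside $W'$ exceeds that of $h$ by at most $\sigma^2$. By Lemma 4.1, except with probability $\delta/4$, the conditional error of $h_2$ on $W'$ exceeds that of $h$ by at most $\sigma$. Therefore

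$$\varepsilon_\pi(f)\le\varepsilon_\pi(h)+\sigma^2+\sigma\big(8\varepsilon_\pi(h)+4\sigma^2\big).$$

Multiplying by $Q(W)$ proves the claim. $\square$

The tournament uses a standard comparison on disagreement regions; see [10].

**Lemma 4.5.** *Given the candidates, with probability at least $1-\delta/4$, every candidate $f$ satisfies $\varepsilon_{\rm T}(\hat f)\le(1+\sigma)\varepsilon_{\rm T}(f)$.*

*Proof.* Let $\zeta=\sqrt{\ln(8Z/\delta)/(2N)}$. For large $C_0$ we have $16\zeta\lceil\log_2Z\rceil\le\sigma$.

By Hoeffding's inequality and a union bound, every winner errs with conditional probability at most $1/2+\zeta$ on the disagreement region of its match. The loser errs on the rest of that region, and the two agree elsewhere. So the winner's error is at most $\frac{1+2\zeta}{1-2\zeta}\le1+8\zeta$ times that of either player. Over $\lceil\log_2Z\rceil$ levels, the total factor is at most $e^{\sigma/2}\le1+\sigma$. $\square$

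*Proof of Theorem 4.1.* The right side of the bound is not random. It therefore suffices to prove the bound for one fixed triple $(h,K,\ell)$ and then pass to the infimum. We may assume $K\le m$. Otherwise $t\ge1$, so $\psi_\ell(56t)$ takes its maximal value and the bound follows from the case $K=1$.

Put $\psi=\psi_\ell(56t)$. If $\ell\ge48$, combine Lemmas 4.3 and 4.4 with $5\sigma^2\le D/n\le1/\ell$. Except with probability $3\delta/4$, some candidate satisfies

$$\varepsilon_{\rm T}(f)\le(1+8\sigma)\varepsilon_{\rm T}(h)+145\psi/\ell+6/M.\tag{9}$$

If $\ell<48$, the candidate $h_0$ satisfies (9). This is clear unless the target favors $h$ on $V=\{h\ne h_0\}$. In that case, Definition 3.2 and part 1 of Lemma 4.2 give

$$\varepsilon_{\rm S}(\{h_0,h\})=\varepsilon_{\rm S}(h_0)+\xi(V)\le(K+1)\varepsilon_{\rm S}(h_0)+\lambda_{K,\ell}(h)\le4t.$$

Hence $Q(V)\le\psi\le48\psi/\ell$, as required.

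Lemma 4.5 and the inequality $(1+\sigma)(1+8\sigma)\le1+17\sigma$ complete the proof. $\square$

**4.2 Discussion of Theorem 4.1:** Three special cases are worth stating.

*The classical bound.* Take $\ell=K=1$ and let $h$ minimize the joint risk. Then (2) and (3) recover the form of the bound in [1], up to constants.

*No negative transfer in the rate.* Take $\ell=\lfloor n/D\rfloor$ and use $\psi_\ell\le1$. Whatever the source, the excess error is $\widetilde O(\varepsilon_{\rm T}(h)\sqrt{d/n}+d/n)$, which is the worst-case rate of [11].

*No cold start.* Suppose $\kappa^{-1}\le dQ/dP\le\kappa$ for a constant $\kappa$. The two Bayes classifiers may differ, and neither needs to lie in $\mathcal H$. With $K=\kappa^2$, the conflict vanishes, $\psi_\ell(t)\le\kappa t$, and $\beta_{\rm S}\le\kappa\varepsilon_{\rm T}(h)$. The excess error is then

$$\widetilde O\big(\varepsilon_{\rm T}(h)\sqrt{d/n}+d/m\big).$$

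The source sample pays the entire cold-start cost.

## 5 Tightness Results

**5.1 Every profile:** Call a sequence of functions $\Psi_\ell:[0,\infty)\to[0,1]$ *admissible* if each is concave and nondecreasing and

$$\min\{t,1\}\le\Psi_1(t)\le\Psi_2(t)\le\cdots.$$

The first inequality ensures that equal marginals are always allowed. Concavity implies $\Psi_\ell(at)\ge a\Psi_\ell(t)$ for $0\le a\le1$.

In this section, $\beta_{\rm S},\beta_{\rm T},\lambda\in[0,1]$ are upper bounds, and $K\ge1$. Let $\mathcal F$ be the family of pairs $(P,Q)$ such that:

- $\psi_\ell\le\Psi_\ell$ for all $\ell$;
- the best source error in $\mathcal H$ is at most $\beta_{\rm S}$;
- some target-optimal $h\in\mathcal H$ has $\varepsilon_{\rm T}(h)\le\beta_{\rm T}$ and $\lambda_{K,\ell}(h)\le\lambda$ for all $\ell$.

Define

$$t_\ell=K\beta_{\rm S}+\ell\lambda+\frac{\ell Kd}m,\qquad \mathcal E_0=\min_{1\le\ell\le n/d}\frac{\Psi_\ell(t_\ell)}{\ell},\qquad \mathcal E=\beta_{\rm T}\sqrt{\frac dn}+\mathcal E_0.$$

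When $m,n\ge D$, Theorem 4.1 with $\delta=1/M$ bounds the expected excess error on $\mathcal F$ by $\mathcal E\cdot\mathrm{polylog}(M)$, for every class. Indeed, concavity moves constants and factors of $D/d$ outside $\Psi_\ell$. An order above $n/D$ can be replaced by $\lfloor n/D\rfloor$ at the cost of a factor $2D/d$. Finally, $\mathcal E_0\ge1/M$.

**Theorem 5.1.** *Let $n\ge2$ and $C\ln n\le d\le n$. There is a class of VC dimension at most $d$ with the following property. Take any admissible $(\Psi_\ell)$ and any parameters such that $\beta_{\rm T}\le\Psi_1(K\beta_{\rm S})$ and either $K=1$ or $\beta_{\rm S}\ge d/m$. Then every learner has expected excess error at least $c\,\mathcal E/\ln n$ on some pair in $\mathcal F$.*

The proof uses a product form of the needle-in-a-haystack argument of [5].

**Lemma 5.1.** *Consider $r\le n$ blocks of $B\ge2^{25}n/r$ cells. Each block hides one needle, uniformly and independently. An algorithm adaptively inspects at most $3n$ cells and outputs a set of cells. The probability that its output differs from the set of needles in at most $r/2$ cells is at most $2^{-4r}$.*

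*Proof.* We may assume that the algorithm is deterministic and outputs at most $3r/2$ cells. Extend it to inspect its output and then all remaining cells, never repeating a cell.

Let $T_i$ be the position of needle $i$ in the order in which block $i$ is inspected. The vector $(T_i)$ determines every answer, and hence determines the needles. It is therefore uniform on $\{1,\dots,B\}^r$.

Success requires finding at least $r/2$ needles within the first $5n$ inspections. At least $r/4$ of these must have $T_i\le20n/r\le2^{-20}B$. A union bound over sets of blocks gives probability at most $2^r2^{-5r}$. $\square$

*Proof of Theorem 5.1.* Put $w=\lceil\log_2n\rceil+26$ and $r=\lfloor d/w\rfloor\ge1$. Let $s$ be the least integer with $B=2^s-1\ge2^{25}n/r$, so that $s\le w$. With $L=\lfloor n/d\rfloor$, the ratio $\omega=B/L$ satisfies $1\le\omega=O(\ln n)$.

*The class.* The domain has three kinds of points:

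- a point $x_0$, which is always labeled $0$;
- *cells* $x_{i,j}$, for $i\le r$ and $j\in\mathbb F_2^s\setminus\{0\}$;
- *hubs* $z_{i,j}$, for $i\le r$ and $j\in\mathbb F_2^s$.

For $\theta\in(\mathbb F_2^s)^r$, define

$$h_\theta(x_0)=0,\qquad h_\theta(x_{i,j})=\mathbb 1\{j=\theta_i\},\qquad h_\theta(z_{i,j})=\langle j,\theta_i\rangle.$$

There are $2^{rs}\le2^d$ hypotheses.

*The distributions.* Set

$$A=\tfrac12\min\{1,K\beta_{\rm S}\},\qquad \tau=\min\Big\{\frac1{2B},\ \max\Big\{\lambda,\frac{Kn}{Bm}\Big\}\Big\},\qquad \mu=\min_{1\le u\le B}\frac{\Psi_u(A/2+u\tau)}{2u}.$$

Then $A$, $B\tau$ and $B\mu$ are all at most $1/2$. Draw the $\theta_i$ independently and uniformly from the nonzero vectors.

The target gives each cell mass $\mu/r$ and is labeled by $h_\theta$. The source gives each cell mass $\tau/r$ and spreads mass $A$ uniformly over the hubs. Both put their remaining mass on $x_0$.

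A source hub is labeled $1$ with probability $1/(K+1)$. A source draw at a cell is *marked* with probability $p$, where $p=0$ if $\lambda\ge Kn/(Bm)$ and $p=1/K$ otherwise. Marked draws are labeled by $h_\theta$, and unmarked draws are labeled $0$.

*Membership in $\mathcal F$.* Take a committee $G$ with $|G|\le\ell+1$. Suppose its members use $u_i+1$ distinct values in block $i$, so that $u_i\le\min\{\ell,B\}$. If $u_i=0$, they agree on that block. Otherwise they disagree on at least half of its hubs and on between $u_i$ and $2u_i$ of its cells. The definition of $\mu$ and Jensen's inequality give

$$Q(\mathrm{DIS}(G))\le\frac1r\sum_i2u_i\mu\le\frac1r\sum_{i:u_i>0}\Psi_\ell(A/2+u_i\tau)\le\Psi_\ell\big(P(\mathrm{DIS}(G))\big).\tag{10}$$

Hence $\psi_\ell\le\Psi_\ell$.

For $h_\theta$, the integrand in (2) vanishes except possibly at the needles $x_{i,\theta_i}$. It vanishes there too if $p=1/K$. If $p=0$, the needles contribute $\tau\le\lambda$.

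The all-zero hypothesis has source error $A/(K+1)+p\tau$. This is at most $\beta_{\rm S}$ if $p=0$. It is also at most $\beta_{\rm S}$ if $\beta_{\rm S}\ge d/m$, because $p\tau\le n/(Bm)\le d/(2m)$. In the remaining case $K=p=1$, and $h_\theta$ has source error $A/2\le\beta_{\rm S}$.

*Hardness.* The source sample depends on $\theta$ only through the labels of marked draws. The expected number of these is $mB\tau p\le n$. With probability at least $1/2$, independently of $\theta$, there are at most $2n$ of them. On that event the learner inspects at most $3n$ cells in all. By Lemma 5.1, its expected error is at least $\frac12\cdot\frac{15}{16}\cdot\frac\mu2$.

It remains to compare $\mu$ with $\mathcal E_0$. For $1\le u\le B$, put $\ell=\lceil u/\omega\rceil\le\min\{u,L\}$ and $a=u/(\omega\ell)\le1$. Since $\omega\tau\ge\frac12\min\{1/L,\ \lambda+Kd/m\}$,

$$A/2+u\tau\ge a\,(A/2+\ell\omega\tau)\ge\frac a4\min\{\ell/L,\ t_\ell\}.$$

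Admissibility and $\mathcal E_0\le1/L$ now give

$$\Psi_u(A/2+u\tau)\ge\frac a4\min\{\ell/L,\ \Psi_\ell(t_\ell)\}\ge\frac{a\ell\,\mathcal E_0}4=\frac{u\,\mathcal E_0}{4\omega}.$$

Thus $\mu\ge\mathcal E_0/(8\omega)\ge c\,\mathcal E_0/\ln n$.

*The noise term.* This is the argument of [15, 3], with an uninformative source added. Fix one hub with $j\ne0$ in each block. These $r$ points are shattered. Spread target mass $\beta_{\rm T}$ and source mass $A'=\min\{1,K\beta_{\rm S}\}$ uniformly over them, and put the remaining mass on $x_0$.

Source labels at these points are $1$ with probability $1/(K+1)$. The conflict is therefore zero, and the best source error is at most $\beta_{\rm S}$. If a committee disagrees on a fraction $\phi$ of the points, then

$$Q(\mathrm{DIS}(G))=\phi\beta_{\rm T}\le\phi\Psi_1(A')\le\Psi_1(\phi A').$$

So the pair lies in $\mathcal F$ for any target labels at these points.

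Give those labels means $1/2\pm\zeta$, with independent uniform signs and $\zeta=\frac18\sqrt{r/n}$. Flipping sign $i$ changes the law of the transcript by a KL divergence of at most $32\zeta^2$ times the expected number of queries at point $i$. Averaged over $i$ and the signs, this is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

In expectation, the learner therefore gets at least a quarter of the signs wrong. Each wrong sign costs $2\zeta\beta_{\rm T}/r$, for a total of at least $\frac1{16}\beta_{\rm T}\sqrt{r/n}$. Taking the harder of the two constructions proves the theorem. $\square$

The table lists the resulting minimax rates, up to logarithmic factors, when one hypothesis labels both domains without noise. Here $\rho\ge1$. The rows stated in terms of $\Delta_\ell$ use (1) for the upper bound and (10) for the lower bound.

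| What is known about the domains | Minimax target error |
|---|---|
| $\Delta_1\le\Delta$ | $\min\{d/n,\ \Delta+d/m\}$ |
| $\Delta_{\ell}\le\Delta$ for one $\ell\le n/d$ | $\min\{d/n,\ \Delta/\ell+d/m\}$ |
| $\Delta_\ell\le\Delta$ for all $\ell$ | $\min\{d/n,\ \Delta d/n+d/m\}$ |
| $\psi_1(t)\le t^{1/\rho}$ | $\min\{d/n,\ (d/m)^{1/\rho}\}$ |
| $\psi_\ell(t)\le t^{1/\rho}$ for all $\ell$ | $(d/n)\min\{1,\ (n/m)^{1/\rho}\}$ |

In the two rows of order one, the best guarantee is that of the better single domain. Higher orders give polynomially faster rates.

**5.2 What must be kept from the source:** Source-free methods such as [20] discard the source data before querying. We model them by a *$b$-bit learner*. Its first stage sees $P$ exactly, together with the target marginal, and writes $b$ bits. Its second stage sees those bits and the target marginal, and makes $n$ queries.

**Theorem 5.2.** *Let $1\le d\le\min\{n,b\}$ and $0<\Delta\le1$. Consider pairs of domains labeled without noise by a common hypothesis, whose marginals are within total variation distance $\Delta$. There is a class of VC dimension $d$ on which the worst-case expected error is at least:*

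1. *$c\min\{d/n,\ \Delta d/\min\{n,b\}\}$, for every $b$-bit learner;*
2. *$c\min\{d/n,\ \Delta\}$, for every learner that knows $P$ and the target marginal but receives $n$ random target examples.*

*Proof.* Use the class above without hubs, with $r=d$ blocks of $B=\lceil2^{25}n/d\rceil$ cells. Each hypothesis labels at most one cell per block positive, so the VC dimension is $d$. By averaging, it suffices to treat deterministic learners on a random instance.

For part 1, put $\ell=\min\{\lceil b/d\rceil,B\}$ and $\mu=\min\{1/B,\Delta/\ell\}$. Give each cell target mass $\mu/d$, and put the rest on $x_0$.

If $\ell=B$, let the source be the point mass at $x_0$. Its distance from the target is $B\mu\le\Delta$, and Lemma 5.1 gives expected error at least $\mu/4$.

Otherwise, draw independent uniform needle vectors $\theta^1,\dots,\theta^\ell$. Obtain the source marginal from the target marginal by moving the mass of all their needles to $x_0$. Label the source $0$ everywhere. The distance is at most $\ell\mu\le\Delta$, and every $h_{\theta^a}$ labels the source correctly.

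Let $Y$ be the message. Independence gives $\sum_aI(\theta^a;Y)\le b$, so some index $a$ has $I(\theta^a;Y)\le d$ bits. Label the target by $h_{\theta^a}$, and let $p$ be the probability that the error is at most $\mu/2$.

If $Y$ were independent of $\theta^a$, Lemma 5.1 would bound this probability by $2^{-4d}$. Data processing for KL divergence therefore gives $d\ge4dp-1$. Hence $p\le1/2$, and the expected error is again at least $\mu/4$.

For part 2, put the source on $x_0$. Give one cell per block target mass $\min\{\Delta/d,\,1/(2n)\}$ and an independent uniform label. Each of these cells is unseen with probability at least $1/2$. An unseen cell is misclassified with probability $1/2$. $\square$

Both bounds also hold for halfspaces in $\mathbb R^{2d}$. To see this, place the domain on the moment curve, where a halfspace can cut off any $d$ points.

Part 1 is tight up to logarithmic factors on a target pool of $u$ points. Lemma 4.3 summarizes the source by $\ell+1$ hypotheses, and by Sauer's lemma each takes $O(d\log(u+1))$ bits. With ample source data, Lemma 4.4 then gives error $O(\Delta/\ell)$ for $\ell\le n/D$. The full benefit of the source thus requires about one stored bit per target query.

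## 6 Discussion and Conclusion

Up to logarithmic factors, the minimax excess error of active transfer learning is

$$\beta_{\rm T}\sqrt{\frac dn}+\min_{1\le\ell\le n/d}\frac1\ell\,\Psi_\ell\Big(K\beta_{\rm S}+\ell\lambda+\frac{\ell Kd}m\Big)$$

throughout the parameter range of Theorems 4.1 and 5.1. One algorithm attains it without knowing the profile, the noise levels or the conflict. The number $n/d$ plays three roles. It is the largest factor by which queries divide the domain distance, the order at which that distance must be measured, and the number of classifiers needed to summarize the source.

The result has three limitations. The lower bounds are worst-case over classes, and particular classes such as thresholds admit faster rates. The logarithmic factors are not optimized. Algorithm 1 searches over lists of hypotheses, and we do not claim that it is computationally efficient. Attaining the same dependence on $m$ with polynomially many calls to an empirical risk minimizer is a natural next problem.

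## References

[1] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

[2] C. Berlind and R. Urner. Active nearest neighbors in changing environments. In *ICML*, 2015.

[3] A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *ICML*, 2009.

[4] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[5] S. Dasgupta. Coarse sample complexity bounds for active learning. In *NIPS*, 2005.

[6] S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. In *ICML*, 2008.

[7] A. de Mathelin, F. Deheeger, M. Mougeot, and N. Vayatis. Discrepancy-based active learning for domain adaptation. arXiv:2103.03757, 2021.

[8] S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. In *NeurIPS*, 2020.

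[9] A. Guo, T. Sinha, D. Arvanitakis, V. Srinivas, A. Drlica-Wagner, A. P. Ji, and A. Vijayaraghavan. Regularized transport weights: a principled approach for active domain adaptation. arXiv:2611.39072, 2026.

[10] S. Hanneke. Activized learning: transforming passive to active with improved label complexity. *JMLR*, 13, 2012.

[11] S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

[12] S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. In *NeurIPS*, 2019.

[13] S. Hanneke and S. Kpotufe. Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.

[14] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. In *FOCS*, 2024.

[15] M. Kääriäinen. Active learning in the non-realizable case. In *ALT*, 2006.

[16] D. Kale, M. Ghazvininejad, A. Ramakrishna, J. He, and Y. Liu. Hierarchical active transfer learning. In *SDM*, 2015.

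[17] D. Kale and Y. Liu. Accelerating active learning with transfer learning. In *ICDM*, 2013.

[18] P. Rai, A. Saha, H. Daumé III, and S. Venkatasubramanian. Domain adaptation meets active learning. In *NAACL HLT Workshop on Active Learning for NLP*, 2010.

[19] H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. In *COLT*, 1992.

[20] F. Wang, Z. Han, Z. Zhang, and Y. Yin. Active source free domain adaptation. arXiv:2205.10711, 2022.

[21] S. Yan, K. Chaudhuri, and T. Javidi. Active learning with logged data. In *ICML*, 2018.

[22] Y. Zhang, M. Long, J. Wang, and M. I. Jordan. On localized discrepancy for domain adaptation. arXiv:2008.06242, 2020.
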